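\documentclass{article}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{times,fullpage}
\usepackage[numbers]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\vect}[1]{\ensuremath{\bm{#1}}}
\newcommand{\K}{\mathcal{K}}

\title{Non-monotone DR-submodular Maximization:\\ The Frank-Wolfe Guarantee by Direct Summation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-monotone diminishing-returns (DR) submodular functions can be maximized approximately even over convex sets that are not down-closed. D\"urr, Thang, Srivastav and Tible proved that the Frank-Wolfe algorithm achieves the ratio $(1-h)/(3\sqrt{3})$, where $h$ is the smallest infinity norm of a feasible point. Their analysis and its successors follow the objective value from one iteration to the next, through a recurrence or a Lyapunov function.

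We show that the theorem needs neither. The iterates ascend up to a small error, so the final value bounds every earlier value as well as the total gain. One sum then finishes the proof. It gives the ratio $(1-h)/5$ for the same algorithm, with the same convergence rate.
\end{abstract}

\section{Introduction}

We study the maximization of a non-negative, $\beta$-smooth DR-submodular function $F$ over a convex set $\K\subseteq[0,1]^n$ of diameter $D$. The function need not be monotone and the set need not be down-closed. Let $\vect{x}^*$ be a maximizer of $F$ in $\K$, and let $h=\min_{\vect{x}\in\K}\|\vect{x}\|_\infty$.

The main theorem of D\"urr, Thang, Srivastav and Tible \cite[Theorem~1]{DTST19}, published in \cite{DTST20}, was the first guarantee for this problem. It concerns $T$ iterations of the Frank-Wolfe algorithm with harmonic step sizes, and states that the last iterate satisfies
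\begin{equation}\label{eq:target}
F(\vect{x}^T)\;\geq\;\frac{1-h}{3\sqrt{3}}\,F(\vect{x}^*)-O\!\left(\frac{\beta D^2}{\ln^2T}\right).
\end{equation}
We call the coefficient of $F(\vect{x}^*)$ the \emph{approximation ratio} and the subtracted term the \emph{convergence rate}. The purpose of this paper is to give a simpler proof of \eqref{eq:target}.

\subsection{Our contributions}

The analyses of this algorithm start from the same estimate. Up to a smoothness error, a step of size $\eta$ from a point $\vect{x}$ gains at least
\[
\eta\,\bigl[(1-\|\vect{x}\|_\infty)F(\vect{x}^*)-2F(\vect{x})\bigr].
\]
Through the term $-2F(\vect{x})$, each gain depends on the previous ones. Table~\ref{table:proofs} shows how this dependence has been handled.

\begin{table}[ht]
\small\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|l|}
\hline
Analysis & Ratio$/(1-h)$ & Rate in $T$ & How the gains are accumulated\\
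\hline\hline
D\"urr et al.\ \cite{DTST19} & $1/(3\sqrt3)$ & $1/\ln^2T$ & unrolled recurrence, second-order product estimates\\
\hline
Du et al.\ \cite{DLWXZ22} & $1/4$ & $1/\ln^2T$ & Lyapunov function $a_tF(\vect{x}^t)-\sqrt{a_t}\,F(\vect{x}^*)$\\
\hline
Mualem, Feldman \cite{MF23} & $1/4-O(1/T)$ & $1/T$ & induction on $(1-2\eta)^{t-1}[(1+\eta)^t-1]$\\
\hline\hline
Here, steps of \cite{DTST19} & $1/5$ & $1/\ln^2T$ & direct summation\\
\hline
Here, equal steps & $1/5$ & $1/T$ & direct summation\\
\hline
\end{tabular}
\caption{Frank-Wolfe analyses over general convex sets. The first three rows each use different step sizes.}
\label{table:proofs}
\end{table}

\begin{description}
\item[Offline setting.]
We remove the dependence instead of tracking it. The current point is itself a candidate in the linear maximization step, so the first-order gain is never negative, even when $F$ is non-monotone. Hence $F(\vect{x})$ may be replaced by the final value in every step, and the gains simply add up (Theorem~\ref{thm:offline}).

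There is no recurrence for the objective value to solve, and no closed form or potential to find and verify. The only estimate on products is $1-\eta\le e^{-\eta}$, and all step sizes in $[0,1]$ are treated at once. The two lemmas behind the one-step estimate are known. We include their short proofs, so the argument relies on no cited result. It proves \eqref{eq:target} with a better constant, but it does not reach the optimal constant $1/4$ obtained later with other step sizes.

\item[Online setting.]
The preprint \cite{DTST19} also states a regret bound for gradient ascent over down-closed sets. That second statement is false as written, and Section~\ref{sec:online} gives a counterexample in two variables. The offline result does not depend on it.
\end{description}

\subsection{Related work}

\paragraph{Offline DR-submodular maximization.}
Vondr\'ak \cite{Von13} showed that a constant ratio over all convex sets requires exponentially many queries, which explains the factor $1-h$ in \eqref{eq:target}. Du, Liu, Wu, Xu and Zhou \cite{DLWXZ22} raised the ratio to $(1-h)/4$. Du \cite{Du22} obtained it in polynomial time, by designing a Lyapunov function in continuous time and then discretizing. Mualem and Feldman \cite{MF23} proved that this ratio is optimal for sub-exponential algorithms. Their Section~3 contains the simplest earlier analysis that we know, and it is the closest to ours. It takes equal steps, verifies the closed form in Table~\ref{table:proofs} by induction, and then estimates that expression. Another route to $(1-h)/4$ changes the algorithm, and runs gradient ascent on an auxiliary function defined by an integral \cite{Zhang24,PA24}.

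Our two ways of using the final value have precedents. Telescoping the first-order gains is the usual way to show that Frank-Wolfe finds an almost stationary point; see Lacoste-Julien \cite{LJ16} and the survey \cite{Pok23}. Comparing intermediate solutions with the final one is classical for greedy algorithms \cite{FNW78}. Ene and Nguyen \cite{EN19} use an inequality of this kind for each phase of a parallel algorithm for non-monotone functions, followed by an induction over the phases. We are not aware of an earlier derivation of \eqref{eq:target} along these lines.

\paragraph{Online DR-submodular maximization.}
Chen, Du, Yang, Xu and Gao \cite{Chen23} showed that stationary points of non-monotone functions can be arbitrarily poor, even over down-closed sets. Our counterexample is a small instance of their observation. Regret guarantees do hold for other algorithms. The ratio $(1-h)/4$ is attained over general convex sets \cite{MF23,Zhang24}. Over down-closed sets, Thang and Srivastav \cite{TS21} obtained $1/e$, and Aggarwal and Du \cite{AD26} recently obtained $2\sqrt3-3$.

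\section{Preliminaries and Notations}\label{sec:pre}

Vectors are written in boldface and compared coordinatewise. Their coordinatewise maximum and minimum are $\vect{x}\vee\vect{y}$ and $\vect{x}\wedge\vect{y}$. The norm $\|\cdot\|$ and the diameter $D$ are Euclidean. The set $\K\subseteq[0,1]^n$ is non-empty, closed and convex.

As in \cite{DTST19}, the function $F$ is defined, non-negative and differentiable on $[0,1]^n$. It is \emph{DR-submodular} if
\begin{equation}\label{eq:dr}
\nabla F(\vect{x})\geq\nabla F(\vect{y})\qquad\text{whenever }\vect{x}\leq\vect{y}.
\end{equation}
It is \emph{$\beta$-smooth} if $\nabla F$ is $\beta$-Lipschitz on $\K$. Integration along a segment then gives
\begin{equation}\label{eq:smooth}
F(\vect{x})+\langle\nabla F(\vect{x}),\vect{y}-\vect{x}\rangle\;\leq\;F(\vect{y})+\frac{\beta}{2}\|\vect{y}-\vect{x}\|^2\qquad\text{for all }\vect{x},\vect{y}\in\K.
\end{equation}

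\subsection*{A property of DR-submodularity}

DR-submodularity enters through one inequality, which is proved in Appendix~\ref{app:dr}. It combines a gradient bound of Hassani, Soltanolkotabi and Karbasi \cite{HSK17} with a bound on $F(\vect{x}\vee\vect{y})$ due to Feldman, Naor and Schwartz \cite{FNS11} and extended in \cite{CJV15,BLKB17}.

\begin{lemma}[\cite{HSK17,FNS11,CJV15,BLKB17}]\label{lem:dr}
If $F$ is non-negative and DR-submodular, then for all $\vect{x},\vect{y}\in[0,1]^n$,
\[
(1-\|\vect{x}\|_\infty)\,F(\vect{y})\;\leq\;2F(\vect{x})+\langle\nabla F(\vect{x}),\vect{y}-\vect{x}\rangle .
\]
\end{lemma}

\section{Offline Continuous DR-Submodular Maximization}\label{sec:offline}

Algorithm~\ref{algo:fw} is the algorithm of \cite{DTST19}, with the step sizes left as parameters. The choice made there is
\begin{equation}\label{eq:harmonic}
\eta_t=\frac{\ln3}{2}\cdot\frac{1}{tH_T},\qquad\text{where }H_T=1+\frac12+\dots+\frac1T.
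\end{equation}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Start from a point $\vect{x}^0\in\K$ with $\|\vect{x}^0\|_\infty=h$.
\FOR{$t=1$ to $T$}
\STATE Choose $\vect{v}^t\in\K$ maximizing $\langle\nabla F(\vect{x}^{t-1}),\vect{v}^t\rangle$.
\STATE Set $\vect{x}^t\gets(1-\eta_t)\vect{x}^{t-1}+\eta_t\vect{v}^t$.
\ENDFOR
\RETURN $\vect{x}^T$
\end{algorithmic}
\caption{Frank-Wolfe with step sizes $\eta_1,\dots,\eta_T\in[0,1]$}
\label{algo:fw}
\end{algorithm}

The iterates lie in $\K$ by convexity. They also satisfy the usual invariant \cite{DTST19,MF23}.

\begin{lemma}\label{lem:norm}
For $0\leq t\leq T$ we have $1-\|\vect{x}^t\|_\infty\geq r_t$, where $r_t:=(1-h)\prod_{s=1}^t(1-\eta_s)$.
\end{lemma}
\begin{proof}
Equality holds at $t=0$. Since $\|\vect{v}^t\|_\infty\leq1$, the update gives $1-\|\vect{x}^t\|_\infty\geq(1-\eta_t)(1-\|\vect{x}^{t-1}\|_\infty)$.
\end{proof}

\begin{theorem}\label{thm:offline}
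Let $F$ be non-negative, $\beta$-smooth and DR-submodular. For any step sizes in $[0,1]$, with sum $\delta$, the output of Algorithm~\ref{algo:fw} satisfies
\begin{equation}\label{eq:general}
F(\vect{x}^T)\;\geq\;\frac{1-e^{-\delta}}{1+2\delta}\,(1-h)\,F(\vect{x}^*)-\frac{\beta D^2}{2}\sum_{t=1}^T\eta_t^2 .
\end{equation}
In particular, for the step sizes \eqref{eq:harmonic} and every $T\geq2$,
\begin{equation}\label{eq:fifth}
F(\vect{x}^T)\;\geq\;\frac{1-h}{5}\,F(\vect{x}^*)-\frac{\beta D^2}{4\ln^2T},
\end{equation}
which implies \eqref{eq:target} because $5<3\sqrt3$.
\end{theorem}

\begin{proof}
Put
\[
g_t=\langle\nabla F(\vect{x}^{t-1}),\vect{v}^t-\vect{x}^{t-1}\rangle
\qquad\text{and}\qquad
U=F(\vect{x}^T)+\frac{\beta D^2}{2}\sum_{t=1}^T\eta_t^2 .
\]
Both $\vect{x}^{t-1}$ and $\vect{x}^*$ are candidates for $\vect{v}^t$. The first shows that $g_t\geq0$. The second, with Lemmas~\ref{lem:dr} and~\ref{lem:norm}, shows that
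\begin{equation}\label{eq:gap}
r_{t-1}F(\vect{x}^*)\leq2F(\vect{x}^{t-1})+g_t .
\end{equation}

By \eqref{eq:smooth}, we have $F(\vect{x}^{s-1})+\eta_sg_s\leq F(\vect{x}^s)+\beta D^2\eta_s^2/2$. Adding this over $s=t,\dots,T$ gives
\[
F(\vect{x}^{t-1})+\sum_{s=t}^T\eta_sg_s\;\leq\;U .
\]
All terms on the left are non-negative. So $U$ bounds every $F(\vect{x}^{t-1})$, and it also bounds $\sum_{t=1}^T\eta_tg_t$.

Now multiply \eqref{eq:gap} by $\eta_t$ and sum. As $\eta_tr_{t-1}=r_{t-1}-r_t$, we get
\[
(r_0-r_T)\,F(\vect{x}^*)\;\leq\;2\sum_{t=1}^T\eta_tF(\vect{x}^{t-1})+\sum_{t=1}^T\eta_tg_t\;\leq\;(2\delta+1)\,U .
\]
Since $r_0=1-h$ and $r_T\leq(1-h)e^{-\delta}$, this proves \eqref{eq:general}.

The step sizes \eqref{eq:harmonic} have sum $\delta=(\ln3)/2<0.55$. Thus \eqref{eq:fifth} follows from
\[
\frac{1-e^{-\delta}}{1+2\delta}=\frac{1-1/\sqrt3}{1+\ln3}>\frac{0.42}{2.1}=\frac15
\qquad\text{and}\qquad
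\frac12\sum_{t=1}^T\eta_t^2\leq\frac{\delta^2\pi^2}{12H_T^2}\leq\frac{1}{4\ln^2T}. \qedhere
\]
\end{proof}

The loop in \cite{DTST19} runs over $t=1,\dots,T$, as above. The analysis there, however, calls the starting point $\vect{x}^1$ and uses only $\eta_2,\dots,\eta_T$. This variant is the case $\eta_1=0$ of \eqref{eq:general}. The error term only decreases, and $\delta=(1-1/H_T)(\ln3)/2$ tends to $(\ln 3)/2$. So \eqref{eq:fifth} holds for the variant as soon as $T$ exceeds an absolute constant; the proof in \cite{DTST19} also takes $T$ sufficiently large.

The slow rate in \eqref{eq:fifth} comes only from the harmonic steps. Substituting equal steps in \eqref{eq:general} gives the following.

\begin{corollary}
With $\eta_t=(\ln3)/(2T)$ for all $t$, Algorithm~\ref{algo:fw} returns a point with
\[
F(\vect{x}^T)\;\geq\;\frac{1-h}{5}\,F(\vect{x}^*)-\frac{\beta D^2}{6T}.
\]
\end{corollary}

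In both bounds $D^2\leq n$, and the ratio is $1/5$ whenever $\vect{0}\in\K$.

\section{Online Continuous DR-Submodular Maximization}\label{sec:online}

Theorem~2 of \cite{DTST19} concerns projected gradient ascent on a sequence of DR-submodular functions, started at an arbitrary point of a down-closed set. It asserts that the average reward is at least a quarter of that of the best fixed point, minus $O(DG/\sqrt T)$. Here $G$ is the largest norm of an observed gradient.

\begin{proposition}
Let $\K=\{\vect{x}\in[0,1]^2:x_1+x_2\leq1\}$, and let the function of every round be $F(\vect{x})=x_2(1-x_1)+x_1/8$. Then $F$ is non-negative and DR-submodular, and $F(0,1)=1$. Yet projected gradient ascent from $(1,0)$, with exact gradients and any positive step sizes, earns $1/8$ in every round.
\end{proposition}
\begin{proof}
Both terms of $F$ are non-negative on the square, and $\nabla F(\vect{x})=(1/8-x_2,\,1-x_1)$ satisfies \eqref{eq:dr}. A step of size $\eta$ from $(1,0)$ leads to $(1+\eta/8,0)$, whose projection onto $\K$ is $(1,0)$. So the algorithm stays at a point of value $1/8$.
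\end{proof}

The average $1/4$-regret is therefore at least $1/8$ for every $T$, while $D=\sqrt2$ and $G=1/8$. The argument in \cite{DTST19} fails where it replaces the comparison point $\vect{z}^t$ by $\vect{z}^{t-1}$. That step applies the triangle inequality to squared distances.

\section{Conclusion}

We have derived the Frank-Wolfe guarantee of \cite{DTST19} over general convex sets by bounding all intermediate values by the final one. This is crude in the early iterations, which is why the constant stays below $1/4$. It still loses less than the original proof, which replaces every $r_t$ by one common lower bound. It would be interesting to know which other continuous greedy analyses admit the same shortcut.

\appendix
\section{A Property of DR-submodularity}\label{app:dr}

\begin{proof}[Proof of Lemma~\ref{lem:dr}]
If $\vect{a}\leq\vect{b}$, then $\langle\nabla F(\vect{a}+s(\vect{b}-\vect{a})),\vect{b}-\vect{a}\rangle$ is non-increasing in $s$ by \eqref{eq:dr}. So $F$ is concave on every segment with comparable endpoints. In particular, the affine function $L(\vect{w})=F(\vect{x})+\langle\nabla F(\vect{x}),\vect{w}-\vect{x}\rangle$ satisfies $L\geq F\geq0$ at both $\vect{x}\vee\vect{y}$ and $\vect{x}\wedge\vect{y}$.

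Let $m=\|\vect{x}\|_\infty$. For each $i$ we have $y_i\leq\max\{x_i,y_i\}\leq(1-m)y_i+m$. Hence $\vect{x}\vee\vect{y}=(1-m)\vect{y}+m\vect{z}$ for some $\vect{z}$ with $\vect{y}\leq\vect{z}\leq\vect{1}$. Concavity between $\vect{y}$ and $\vect{z}$, together with $F(\vect{z})\geq0$, gives the first inequality in
\[
(1-m)F(\vect{y})\;\leq\;F(\vect{x}\vee\vect{y})\;\leq\;L(\vect{x}\vee\vect{y})+L(\vect{x}\wedge\vect{y})\;=\;2F(\vect{x})+\langle\nabla F(\vect{x}),\vect{y}-\vect{x}\rangle .
\]
The equality holds because $(\vect{x}\vee\vect{y})+(\vect{x}\wedge\vect{y})=\vect{x}+\vect{y}$.
\end{proof}

\end{document}
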